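\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\R{\mathbb R}\def\one{\mathbf 1}\def\e{\varepsilon}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cD{\mathcal D}
\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cM{\mathcal M}\def\cN{\mathcal N}
\def\cQ{\mathcal Q}\def\cR{\mathcal R}\def\cS{\mathcal S}\def\cT{\mathcal T}
\def\cU{\mathcal U}\def\cV{\mathcal V}\def\cW{\mathcal W}\def\cX{\mathcal X}
\def\cY{\mathcal Y}\def\cZ{\mathcal Z}\def\sL{\mathscr L}
\def\fJ{\mathfrak J}\def\fC{\mathfrak C}\def\HS{\mathrm{HS}}
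\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{\bf Linear Quadratic Stochastic Optimal Control Problems with Operator Coefficients:\\ Existence and Nonexistence of Optimal Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} A linear quadratic (LQ, for short) stochastic control problem is considered whose coefficients are bounded operators on spaces of square integrable random variables. Under positivity conditions on the weights, Wei, Yong and Yu proved that its optimality system is well-posed, which gives an open-loop optimal control. With positivity relaxed to uniform convexity of the cost, we determine how far this control can be produced by state feedback. There is always a sequence of strategies with bounded gain operators, independent of the initial pair, whose outcomes converge to the optimal control. A feedback law, possibly unbounded, whose outcomes are exactly the optimal controls exists if and only if the value of the homogeneous problem is absolutely continuous along its uncontrolled trajectories. For the mean-field model with random coefficients, such a law exists when the mean-field factors of the control, in the diffusion and in the control weight, have bounded moments of some order $p>2$. For $p=2$ this is false: a scalar mean-field problem satisfying the assumptions of Wei, Yong and Yu has no optimal feedback law, linear or nonlinear.

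\medskip
\noindent{\bf Keywords:} operator coefficients, closed-loop solvability, forward-backward stochastic differential equations, mean-field linear quadratic control, triangular factorization.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 93E20, 49N10, 49N35, 47A68.

\section{Introduction}

Mean-field LQ problems with deterministic coefficients can be solved in feedback form by means of two Riccati equations \cite{Yong,LSY}. When the coefficients are random, terms such as $\bar A(s)\E[\widetilde A(s)X(s)]$ appear, and the mean of the state no longer satisfies a closed equation. Wei, Yong and Yu \cite{WYY} proposed to treat all such terms as operators acting on random variables. We work in their framework.

Let $W$ be a one-dimensional standard Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\cF_s\}$. Put
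$$H_s=L^2_{\cF_s}(\Omega;\R^n),\qquad U_s=L^2_{\cF_s}(\Omega;\R^m),$$
with inner product $(\cdot\,,\cdot)$ and norm $\|\cdot\|_2$. An \emph{initial pair} is a pair $(t,x)$ with $t\in[0,T)$ and $x\in H_t$. A \emph{control} is an element of $\cU[t,T]=L^2_{\mathbb F}(t,T;\R^m)$. The state equation is
\begin{equation}\label{state}
dX=(\cA X+\cB u+b)\,ds+(\cC X+\cD u+\sigma)\,dW,\qquad X(t)=x,
\end{equation}
and the cost functional is
\begin{equation}\label{cost}
\begin{aligned}
J(t,x;u)={}&(\cG X(T),X(T))+\int_t^T\big[(\cQ X,X)+2(\cS X,u)+(\cR u,u)\big]ds\\
&+2(g,X(T))+2\E\int_t^T(q\cdot X+\rho\cdot u)\,ds.
\end{aligned}
\end{equation}
The calligraphic coefficients are bounded operators between the spaces $H_s$ and $U_s$.

\medskip
{\bf Problem (OLQ).} Given an initial pair $(t,x)$, minimize $J(t,x;\cdot)$ over $\cU[t,T]$.

\medskip
The optimality system is the forward-backward stochastic differential equation (FBSDE, for short) formed by \eqref{state} and
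\begin{equation}\label{FBSDE}
\left\{\begin{aligned}
&dY=-(\cA^*Y+\cC^*Z+\cQ X+\cS^*u+q)\,ds+Z\,dW,\qquad Y(T)=\cG X(T)+g,\\
&\cR u+\cB^*Y+\cD^*Z+\cS X+\rho=0.
\end{aligned}\right.
\end{equation}
The main result of \cite{WYY} (Theorem 3.4 and Corollary 3.9 there) is that this system is well-posed under hypotheses (H1)--(H3) below. Hence each initial pair has a unique open-loop optimal control. The system stays coupled, and the closed-loop case was left open.

For random matrix coefficients, optimal feedback is provided by the stochastic Riccati equation; see Tang \cite{Tang} and, for indefinite weights, Sun, Xiong and Yong \cite{SXY}. Already there the gain may be unbounded \cite{LWZ}. Particular mean-field models with random coefficients were treated in \cite{MWY,XX}. The closest work is that of Wei and Yong \cite{WY}, on bounded time-local feedback operators for general operator coefficients. Under positivity conditions, they characterize closed-loop solvability by a Lyapunov equation and a stationarity condition, both involving the unknown feedback. Their Riccati characterization requires a diffusion compatibility condition. Their existence theorem requires a structural condition that ensures this compatibility along a policy iteration.

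This paper strengthens the main result of \cite{WYY} without such conditions. We replace (H3) by uniform convexity of the cost. By a standard argument, this is necessary and sufficient for convexity together with well-posedness of the optimality system (Proposition \ref{prop:UC}). Under (H1), (H2) and uniform convexity, the new results are as follows.

First, for arbitrary operator coefficients, the solution of the optimality system is a limit of solutions of decoupled systems. These are generated by closed-loop strategies with bounded gain operators which do not depend on the initial pair (Theorem \ref{thm:approx}).

Second, again for arbitrary operator coefficients, we give a necessary and sufficient condition for the existence of a law $u(s)=F(s,X(s))$ whose outcomes are exactly the optimal controls. The value of the homogeneous problem must be absolutely continuous along its uncontrolled trajectories (Theorem \ref{thm:criterion}). No regularity is imposed on $F$, so the class of feedbacks is different from the one characterized in \cite{WY}.

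Third, we construct such a law, with a completion-of-squares formula, when each coefficient is a random matrix plus a compact operator satisfying a logarithmic approximation condition (Theorem \ref{thm:MF}). This covers the mean-field model of \cite{WYY} if the mean-field factors of $\cD$ and $\cR$ have bounded moments of some order $p>2$ (Corollary \ref{cor:MF}).

Fourth, the last statement fails for $p=2$, which is the assumption made in \cite{WYY}. A scalar problem with one expectation term, satisfying (H3), has no optimal feedback law (Theorem \ref{thm:counter}). So in the generality of \cite{WYY} the closed-loop question has a negative answer.

Several ideas come from operator theory. The link between LQ feedback and causal factorization is classical \cite{FS,WW}, and defining an unbounded gain by short-time averages follows Weiss \cite{Weiss}. The factorization we use is a case of the theory of Gohberg, Krein and Matsaev \cite{GK}. The counterexample rests on the similarity theory of nests of Larson \cite{Larson} and Davidson \cite{Dav1,Dav2}. What we add there is the connection with feedback and the realization inside a mean-field problem.

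Section 2 contains preliminaries. Section 3 treats general operator coefficients, and Section 4 treats mean-field problems. Section 5 concludes. Three operator lemmas are proved in the appendix.

\section{Preliminaries}

\subsection{Hypotheses and open-loop solutions}

Operator processes and their adjoints are always assumed to map square integrable progressively measurable processes to progressively measurable ones. The following hypotheses are those of \cite{WYY}.

\medskip
{\bf(H1)} $\cA(s),\cC(s)\in\sL(H_s)$ and $\cB(s),\cD(s)\in\sL(U_s;H_s)$. On $(0,T)$ we have $\|\cA(\cdot)\|\in L^1$, $\|\cB(\cdot)\|,\|\cC(\cdot)\|\in L^2$ and $\|\cD(\cdot)\|\in L^\infty$. Also $b\in L^2_{\mathbb F}(\Omega;L^1(0,T;\R^n))$ and $\sigma\in L^2_{\mathbb F}(0,T;\R^n)$.

\medskip
{\bf(H2)} $\cG\in\sL(H_T)$, $\cQ(s)\in\sL(H_s)$ and $\cR(s)\in\sL(U_s)$ are self-adjoint, and $\cS(s)\in\sL(H_s;U_s)$. We have $\|\cQ(\cdot)\|\in L^1$, $\|\cS(\cdot)\|\in L^2$ and $\|\cR(\cdot)\|\in L^\infty$. Also $g\in H_T$, $q\in L^2_{\mathbb F}(\Omega;L^1(0,T;\R^n))$ and $\rho\in\cU[0,T]$.

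\medskip
{\bf(H3)} $\cG\ge0$, $\cR\ge\delta I$ for some $\delta>0$, and $\cQ-\cS^*\cR^{-1}\cS\ge0$.

\medskip
We write $\langle\cdot\,,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of square integrable processes, and $c$ for a generic constant. Extension by zero embeds $\cU[t,T]$ in $\cU=\cU[0,T]$. By \cite[Proposition 2.2]{WYY}, equation \eqref{state} has a unique solution, and
\begin{equation}\label{est}
\E\sup_{s\in[t,T]}|X(s)|^2\le c\Big(\|x\|_2^2+\|u\|^2+\Big\|\int_t^T|b|\,ds\Big\|_2^2+\|\sigma\|^2\Big).
\end{equation}
The same estimate holds on subintervals. For given $(X,u)$, the backward equation in \eqref{FBSDE} has a unique solution, which depends continuously on $(X,u)$ \cite[Proposition 2.6]{WYY}.

The \emph{homogeneous problem} is the one in which $b,\sigma,g,q,\rho$ vanish. Let $\cX u$ be its state for the initial pair $(0,0)$. The corresponding cost is $J^0(u)=\langle\Phi u,u\rangle$, where $\Phi$ is a bounded self-adjoint operator on $\cU$. For $u\in\cU[t,T]$,
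\begin{equation}\label{quad}
J(t,x;u)=\langle\Phi u,u\rangle+2\langle f(t,x),u\rangle+J(t,x;0).
\end{equation}
Here $f(t,x)\in\cU$ is defined, in terms of the solution $\widehat X$ of \eqref{state} with zero control, by
$$\langle f(t,x),u\rangle=\big(\cG\widehat X(T)+g,\cX u(T)\big)+\E\int_t^T\big[(\cQ\widehat X+q)\cdot\cX u+(\cS\widehat X+\rho)\cdot u\big]ds,\qquad u\in\cU.$$
By \eqref{est}, $f(t,\cdot)$ is affine with bounds uniform in $t$. Moreover $f(t_N,x_N)\to f(t,x)$ whenever $t_N\to t$, $x_N\in H_{t_N}$ and $\|x_N-x\|_2\to0$.

Our basic assumption is uniform convexity. It follows from (H3), see \cite[Section 2.2]{WYY}, and it allows indefinite weights.

\medskip
{\bf(UC)} There is $\delta>0$ such that $J^0(u)\ge\delta\|u\|^2$ for all $u\in\cU$.

\medskip
The next observation uses the Hilbert space method of \cite{MY}.

\begin{proposition}\label{prop:UC}
Let {\rm(H1)--(H2)} hold. Then {\rm(UC)} holds if and only if $J^0\ge0$ and the system \eqref{state}, \eqref{FBSDE} has a unique adapted solution for all initial pairs and all $b,\sigma,g,q,\rho$.
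\end{proposition}

\begin{proof}
If $J^0\ge0$, the solutions of the system correspond to the minimizers of \eqref{quad}, by \cite[Theorem 3.2]{WYY}. Under (UC) there is exactly one minimizer. Conversely, take $(t,x)=(0,0)$ and let $\rho$ be the only nonzero datum. A minimizer solves $\Phi u=-\rho$. Thus the nonnegative operator $\Phi$ is onto, hence invertible, which is (UC).
\end{proof}

\begin{remark}\label{rem:time}
We may assume in the proofs that the norms of all coefficients are bounded in time. Indeed, take $\vartheta\in L^1(0,T)$ with $\vartheta\ge1+\|\cA\|+\|\cQ\|+\|\cB\|^2+\|\cC\|^2+\|\cS\|^2$. Use the new time $\int_0^s\vartheta\,dr$, the Brownian motion $\int\sqrt\vartheta\,dW$ and the control $u/\sqrt\vartheta$. Then $\cA,\cQ,b,q$ are divided by $\vartheta$, and $\cB,\cC,\cS,\sigma,\rho$ by $\sqrt\vartheta$. The operators $\cD,\cR,\cG$, the cost and the norm of the control are unchanged. The time change and its inverse are absolutely continuous, so the theorems below are invariant under it. We make this reduction from now on.
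\end{remark}

\subsection{A spectral measure associated with the cost}

Let $\Psi\ge\delta I$ be a bounded self-adjoint operator on $\cU$. Denote by $\Pi^\Psi_s$ the projection onto $\cU[s,T]$ which is orthogonal for the equivalent inner product $\langle\Psi\cdot\,,\cdot\rangle$. These projections decrease from $I$ to $0$ and are strongly continuous in $s$. Hence there is an atomless projection-valued Borel measure $\Pi^\Psi(\cdot)$ on $[0,T]$ with
$$\Pi^\Psi([a,a'])=\Pi^\Psi_a-\Pi^\Psi_{a'}.$$
For $\Psi=\Phi$ we omit the superscript, and we put $\nu_w(E)=\langle\Phi\,\Pi(E)w,w\rangle$. This is a positive measure of total mass $J^0(w)$.

Under (UC), the optimal control at $(t,x)$ is
\begin{equation}\label{ubar}
\bar u^{t,x}=-\Pi_t\Phi^{-1}f(t,x).
\end{equation}
It is affine and Lipschitz in $x$, uniformly in $t$. Let $\bar X^{t,x}$ be the optimal state and $V(t,x)$ the minimal cost. For the homogeneous problem we write $\bar u_0^{t,x}$ for the optimal control. Its minimal cost is $(P(t)x,x)$, where $P(t)\in\sL(H_t)$ is self-adjoint.

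The next lemma shows that $\nu_w$ records when a control loses against the optimum.

\begin{lemma}\label{lem:loss}
Let {\rm(H1), (H2), (UC)} hold. Let $X$ be the state for $(t,x)$ and $u\in\cU[t,T]$, and put $w=u-\bar u^{t,x}$. For $t\le a<a'\le T$,
\begin{gather}
\Pi_aw=\one_{[a,T]}u-\bar u^{a,X(a)},\qquad \nu_w([a,T])=J(a,X(a);u)-V(a,X(a)),\label{loss}\\
\nu_w([a,a'])\le\|\Phi\|\,\|\one_{[a,a']}\Pi_aw\|^2.\label{loss2}
\end{gather}
\end{lemma}

\begin{proof}
We have $J(t,x;u')=V(t,x)+J^0(u'-\bar u^{t,x})$. So the minimizer of $J(t,x;\cdot)$ over $u+\cU[a,T]$ is $u-\Pi_aw$, and it lowers the cost of $u$ by $J^0(\Pi_aw)=\nu_w([a,T])$. Since the cost is additive in time, this minimizer equals $u$ before $a$ and $\bar u^{a,X(a)}$ after $a$. This gives \eqref{loss}. Inequality \eqref{loss2} follows from $\Pi([a,a'])w=(I-\Pi_{a'})(\one_{[a,a']}\Pi_aw)$.
\end{proof}

The case $w=0$ shows that an optimal pair remains optimal when it is restricted to $[a,T]$.

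\section{Feedback Controls and Decoupling of the FBSDE}

\begin{definition}\label{def}
A \emph{feedback law} is a family $F$ of maps $F(s,\cdot)$, each from a subset of $H_s$ into $U_s$. No linearity, continuity or measurability is required. A control $u\in\cU[t,T]$ is an \emph{outcome} of $F$ at $(t,x)$ if its state $X$ satisfies
$$X(s)\in\operatorname{dom}F(s,\cdot),\qquad u(s)=F(s,X(s)),\qquad\text{a.e. }s\in[t,T].$$
The law is \emph{optimal} if, at every initial pair, it has an outcome and all its outcomes are optimal controls.

A \emph{bounded strategy} is a law $F(s,\xi)=\Theta(s)\xi+v(s)$, where $v\in\cU$ and $\Theta(s)\in\sL(H_s;U_s)$ is an operator process with $\|\Theta(\cdot)\|\in L^2(0,T)$.
\end{definition}

A bounded strategy has exactly one outcome at each initial pair, because its closed-loop equation satisfies (H1). An optimal law decouples the optimality system: one first solves a forward equation for $X$, and then a linear backward equation for $(Y,Z)$.

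\subsection{Asymptotically optimal closed-loop strategies}

\begin{theorem}\label{thm:approx}
Let {\rm(H1), (H2), (UC)} hold. There is a sequence of bounded strategies $(\Theta_N,v_N)$ such that, at every initial pair $(t,x)$, their outcomes $u_N$ converge to $\bar u^{t,x}$ in $\cU[t,T]$.

Consequently, let $X_N$ be the closed-loop state, and let $(Y_N,Z_N)$ solve the backward equation in \eqref{FBSDE} driven by $(X_N,u_N)$. If $(X,Y,Z)$ solves the optimality system, then
$$\E\sup_s|X_N-X|^2+\E\sup_s|Y_N-Y|^2+\|Z_N-Z\|^2\to0.$$
\end{theorem}

\begin{proof}
Put $h=T/N$, $t_j=jh$, $I_j=[t_j,t_{j+1})$ and $\E_j=\E[\,\cdot\,|\cF_{t_j}]$. By dominated convergence,
$$\e_N:=\sqrt h+\max_j\Big\|\int_{I_j}|b|\,ds\Big\|_2\to0.$$

\emph{Step 1: Step controls.} Let $\cU_N^j\subset\cU[t_j,T]$ be the closed subspace of controls that equal an element of $U_{t_i}$ on each $I_i$, $i\ge j$. Let $\Pi_N^j$ be the $\Phi$-orthogonal projection onto it. The minimizer of $J(t_j,\xi;\cdot)$ over $\cU_N^j$ is
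$$u_N^{j,\xi}=-\Pi_N^j\Phi^{-1}f(t_j,\xi).$$
Suppose that $j=j(N)$ and $t_j\to t$. The distance from any fixed element of $\cU[t,T]$ to $\cU_N^j$ tends to zero, since mean-square continuous adapted processes are dense. Also $\Pi_N^j=\Pi_N^j\Pi_{t_j}$. Hence $\Pi_N^j\to\Pi_t$ strongly. By \eqref{ubar} and the continuity of $f$,
\begin{equation}\label{galerkin}
u_N^{j,\xi_N}\to\bar u^{t,x}\quad\text{in }\cU\qquad\text{if }t_j\to t,\ \xi_N\in H_{t_j},\ \|\xi_N-x\|_2\to0.
\end{equation}
On $I_j$ we have $u_N^{j,\xi}=\Gamma_j\xi+\kappa_j$, with $\Gamma_j\in\sL(H_{t_j};U_{t_j})$ and $\sqrt h\,(\|\Gamma_j\|+\|\kappa_j\|_2)\le c$. By additivity of the cost and uniqueness of minimizers, $u_N^{j,\xi}=\Gamma_iX(t_i)+\kappa_i$ on every $I_i$, $i\ge j$, where $X$ is the corresponding state.

\emph{Step 2: Recovering the sample from the current state.} For this state and $s\in I_j$,
$$\E_jX(s)=\xi+\E_j\int_{t_j}^s\big[\cA X+\cB(\Gamma_j\xi+\kappa_j)+b\big]dr=:M_j(s)\xi+\mu_j(s).$$
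The functions $M_j(\cdot)\in\sL(H_{t_j})$ and $\mu_j(\cdot)\in H_{t_j}$ are norm continuous. By \eqref{est},
$$\|M_j(s)-I\|+\|\mu_j(s)\|_2\le c\,\e_N.$$
For large $N$ we can therefore define a bounded strategy by
\begin{equation}\label{strategy}
\Theta_N(s)\xi+v_N(s)=\Gamma_jM_j(s)^{-1}\big(\E_j\xi-\mu_j(s)\big)+\kappa_j,\qquad s\in I_j,\ \xi\in H_s.
\end{equation}
By Step 1, its outcome at $(t_j,\xi)$ is $u_N^{j,\xi}$.

\emph{Step 3: Arbitrary initial times.} Fix $(t,x)$, and let $j$ be such that $t\in I_j$. Put $x_N=\E_jx$. Then $x_N\to x$, by the continuity of the Brownian filtration. Let $r_N=\|\one_{[t,t_{j+1}]}u_N\|$. For $s\in[t,t_{j+1})$, estimate \eqref{est} gives $\|\E_jX_N(s)-x_N\|_2\le c\,\e_N(1+r_N)$, where $c$ depends on $x$. Then \eqref{strategy} gives
$$\|u_N(s)-\Gamma_jx_N-\kappa_j\|_2\le c\,h^{-1/2}\e_N(1+r_N).$$
Hence
$$r_N\le\|\one_{I_j}u_N^{j,x_N}\|+c\,\e_N(1+r_N).$$
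The first term on the right tends to zero by \eqref{galerkin}. Thus $r_N\to0$, and so $X_N(t_{j+1})\to x$ in $L^2$. After time $t_{j+1}$ the outcome is $u_N^{j+1,X_N(t_{j+1})}$, which converges to $\bar u^{t,x}$ by \eqref{galerkin}. The last assertion follows from the continuous dependence of $(X,Y,Z)$ on the control.
\end{proof}

\begin{remark}
The gains $\Gamma_j$ come from a finite Riccati recursion. Put $P_N=\cG$. For the homogeneous problem on $I_j$ with initial state $\xi$, constant control $\eta\in U_{t_j}$ and terminal weight $P_{j+1}$, write the cost as $(Q_j\xi,\xi)+2(S_j\xi,\eta)+(R_j\eta,\eta)$. Dynamic programming gives $R_j\ge\delta hI$, $\Gamma_j=-R_j^{-1}S_j$ and $P_j=Q_j-S_j^*R_j^{-1}S_j$.
\end{remark}

\subsection{Existence of an optimal feedback law}

We first construct a natural candidate. For $s\in(0,T)$, consider all pairs $(\bar X(s),\eta)$ such that $(\bar X,\bar u)$ is an optimal pair starting strictly before $s$, $\eta\in U_s$, and
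\begin{equation}\label{Leb}
\lim_{h\downarrow0}\frac1h\int_{s-h}^{s+h}\|\bar u(r)-\eta\|_2^2\,dr=0.
\end{equation}
These pairs form an affine set, because optimal pairs can be restricted to a common interval and depend affinely on the initial state. After time $s$ we have $\bar u=\bar u^{s,\bar X(s)}$, so $\eta$ is determined by $\bar X(s)$. The set is therefore the graph of an affine map $\bar F(s,\cdot)$.

By the Lebesgue differentiation theorem for Hilbert space valued functions, every optimal control is an outcome of $\bar F$. The question is whether there are other outcomes.

\begin{theorem}\label{thm:criterion}
Let {\rm(H1), (H2), (UC)} hold. The following are equivalent.

{\rm(i)} There is an optimal feedback law.

{\rm(ii)} The affine law $\bar F$ is optimal.

{\rm(iii)} For every initial pair $(t,x)$, the function $s\mapsto(P(s)X^0(s),X^0(s))$ is absolutely continuous on $[t,T]$, where $dX^0=\cA X^0ds+\cC X^0dW$ and $X^0(t)=x$.

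{\rm(iv)} $\Pi(E)=0$ for every Borel set $E\subset[0,T]$ of Lebesgue measure zero.

\noindent If these conditions fail, then every law that has all optimal controls among its outcomes also has outcomes of arbitrarily large cost at each initial pair $(0,x)$.
\end{theorem}

\begin{proof}
(iii)$\Leftrightarrow$(iv). Apply \eqref{loss} to the homogeneous problem with $u=0$. With $w=-\bar u_0^{t,x}$ we obtain
\begin{equation}\label{Riccati}
(P(s)X^0(s),X^0(s))=(\cG X^0(T),X^0(T))+\int_s^T(\cQ X^0,X^0)\,dr-\nu_w([s,T]).
\end{equation}
So (iv) implies (iii).

Conversely, assume (iii) and let $E$ be a Borel null set. By \eqref{Riccati}, $\Pi(E)\bar u_0^{t,x}=0$ for all $(t,x)$. Let $u\in\cU$. Formula \eqref{loss}, for the homogeneous problem at $(0,0)$ and the control $\one_{[0,t]}u$, gives $\Pi_t(\one_{[0,t]}u)=-\bar u_0^{t,\cX u(t)}$. Therefore
$$\Pi(E)\Pi_tu=\Pi(E)(\one_{[t,T]}u),\qquad t\in[0,T].$$
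The vector measures $E'\mapsto\Pi(E)\Pi(E')u$ and $E'\mapsto\Pi(E)(\one_{E'}u)$ thus agree on intervals, and hence on all Borel sets. Taking $E'=E$ gives $\Pi(E)u=0$.

\smallskip
(iv)$\Rightarrow$(ii). Let $u$ be an outcome of $\bar F$ at $(t,x)$, with state $X$, and put $w=u-\bar u^{t,x}$. Almost every $s\in(t,T)$ is a Lebesgue point of $u$ in the mean-square sense and satisfies $u(s)=\bar F(s,X(s))$. Fix such an $s$. By \eqref{Leb}, there is an optimal pair $(\bar X,\bar u)$ starting before $s$ with
$$\bar X(s)=X(s),\qquad d_h:=\|\one_{[s-h,s]}(u-\bar u)\|=o(\sqrt h).$$
Put $a=s-h$ and $\xi=X(a)-\bar X(a)$. On $[a,s]$ the difference $X-\bar X$ solves the homogeneous state equation with control $u-\bar u$, and it vanishes at $s$. Conditioning on $\cF_a$ and using \eqref{est}, we get
$$\|\xi\|_2\le\int_a^s\|\cA(X-\bar X)+\cB(u-\bar u)\|_2\,dr\le ch(\|\xi\|_2+d_h)+c\sqrt h\,d_h.$$
Hence $\|\xi\|_2\le c\,d_h$ for small $h$. Since $\bar u=\bar u^{a,\bar X(a)}$ after $a$, formula \eqref{loss} gives
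$$\|\one_{[a,s]}\Pi_aw\|\le d_h+\|\bar u^{a,\bar X(a)}-\bar u^{a,X(a)}\|\le c\,d_h.$$
By \eqref{loss2}, $\nu_w([s-h,s])=o(h)$. The measure $\nu_w$ is carried by $[t,T]$ and is absolutely continuous by (iv). We have shown that its density vanishes almost everywhere. So $J^0(w)=0$ and $w=0$.

\smallskip
(ii)$\Rightarrow$(i) is clear.

\smallskip
(i)$\Rightarrow$(iv). Suppose that (iv) fails. By inner regularity, there are a compact null set $E$ and $w\ne0$ with $\Pi(E)w=w$. Let $F$ be a law that has every optimal control among its outcomes. An optimal law has this property, because optimal controls are unique.

Put $u=\bar u^{0,x}+w$, and let $X$ be its state. Let $(a,a')$ be a component of $(0,T)\setminus E$. Then $\Pi_aw=\Pi_{a'}w$, and this process vanishes on $(a,a')$. By \eqref{loss}, the pair $(X,u)$ coincides on $(a,a')$ with the optimal pair starting from $(a,X(a))$. Hence $u(s)=F(s,X(s))$ for a.e.\ $s\in(a,a')$.

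The components are countably many and their union has full measure. So $u$ is an outcome of $F$. Its cost is $V(0,x)+J^0(w)$, which can be made arbitrarily large by scaling $w$. This contradicts (i), and it also proves the last assertion.
\end{proof}

\begin{remark}
For matrix coefficients, \eqref{Riccati} is the integrated Riccati equation and $\nu_w$ is its quadratic term. Thus an optimal law exists exactly when the quadratic term has a density in time.
\end{remark}

\section{Mean-Field LQ Control Problem}

\subsection{Closed-loop solvability}

We now assume that each coefficient is a random matrix plus a compact operator. Below, $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm.

\medskip
{\bf(M)} Each $\cM\in\{\cA,\cB,\cC,\cD,\cG,\cQ,\cS,\cR\}$ is a sum $\cM=\cM_0+\cM_1$. The parts $\cM_0$ are multiplications by random matrices $A,B,C,D,G,Q,S,R$. The matrix $G$ is $\cF_T$-measurable, the others are progressively measurable, and $G,Q,R$ are symmetric.

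There are $\gamma>1$ and functions $\vartheta_\cM(s)$, with the time integrability required of $\|\cM(\cdot)\|$ in (H1)--(H2) and constant for $\cD,\cR,\cG$, such that $\|\cM_0(s)\|\le\vartheta_\cM(s)$. For every $\lambda\ge2$ there is a decomposition $\cM_1=\cM'+\cM''$ with
$$\|\cM'(s)\|_\HS\le\lambda\,\vartheta_\cM(s),\qquad\|\cM''(s)\|\le(\log\lambda)^{-\gamma}\vartheta_\cM(s).$$
For $\cM=\cD$ and $\cM=\cR$, the integral kernel of $\cM'(s)$ on $\Omega\times\Omega$ is moreover bounded by $\lambda\vartheta_\cM$.

\begin{theorem}\label{thm:MF}
Let {\rm(H1), (H2), (UC)} and {\rm(M)} hold. There is an affine feedback law $F$ with the following property. For every initial pair $(t,x)$ and every $v\in\cU[t,T]$, the law $(s,\xi)\mapsto F(s,\xi)+v(s)$ has exactly one outcome $u$ at $(t,x)$, and
\begin{equation}\label{squares}
J(t,x;u)=V(t,x)+\int_t^T(\cN(s)v(s),v(s))\,ds,\qquad\cN=\cR+\cD^*P_0\cD.
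\end{equation}
Here $P_0$ is the value matrix of the classical problem with coefficients $\cM_0$, and $\cN$ is uniformly positive on $\cU$. In particular, $F$ is optimal.
\end{theorem}

The proof needs some preparation. By Remark \ref{rem:time} we may take all $\vartheta_\cM$ to be constant.

A bounded operator between spaces of square integrable processes is \emph{causal} if, for every $t$, it maps processes vanishing on $[0,t]$ to processes vanishing on $[0,t]$. It is \emph{causally invertible} if it is causal and has a causal inverse.

Let $\fJ$ be the class of compact operators between Hilbert spaces whose singular values satisfy $s_k=O((\log k)^{-\gamma})$. This class is stable under sums, adjoints, and products with bounded operators.

\begin{lemma}\label{lem:ideal}
Let {\rm(M)} hold. Then $\cG_1\in\fJ$. Further, let $\cZ$ be a linear map from a separable Hilbert space to progressively measurable processes such that, for each $v$, $\|\cZ v(s)\|_2\le c\|v\|$ for a.e.\ $s$. With matching dimensions, the following hold.

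{\rm(a)} $\cM_1\cZ$ and $\cM_1^*\cZ$ belong to $\fJ$ for each of the seven operator processes $\cM$.

{\rm(b)} If $\Xi$ is a square integrable progressively measurable matrix process and $\Xi\cZ$ is bounded into $L^2_{\mathbb F}$, then $\cD_1\Xi\cZ$, $\cD_1^*\Xi\cZ$ and $\cR_1\Xi\cZ$ belong to $\fJ$.
\end{lemma}

\begin{proof}
Put $\Xi=I$ in case (a). In both cases $\|\cM'(s)\Xi(s)\|_\HS^2\le c\lambda^2\E|\Xi(s)|^2$; in case (b) this uses the bound on the kernel. Let $\{v_i\}$ be an orthonormal basis. Testing with rational combinations shows that, for a.e.\ $s$, the map $v_i\mapsto\cZ v_i(s)$ extends to an operator of norm at most $c$. Therefore
$$\|\cM'\Xi\cZ\|_\HS^2=\int_0^T\sum_i\|\cM'(s)\Xi(s)\cZ v_i(s)\|_2^2\,ds\le c\lambda^2.$$
Also $\|\cM''\Xi\cZ\|\le c(\log\lambda)^{-\gamma}$. Hence
$$s_k(\cM_1\Xi\cZ)\le c\lambda k^{-1/2}+c(\log\lambda)^{-\gamma},$$
and we take $\lambda=k^{1/4}$. Adjoints have decompositions of the same kind. The last estimate also applies directly to $\cG_1$.
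\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MF}]
We call the homogeneous problem with coefficients $\cM_0$ the \emph{matrix problem}. Let $\cX_0u$ and $J^0_0(u)$ be its state and cost at $(0,0)$. Let $\cY(\beta,\varsigma)$ be the solution of
$$dX=(AX+\beta)\,ds+(CX+\varsigma)\,dW,\qquad X(0)=0.$$

\emph{Step 1: The matrix problem is uniformly convex.} Let $a>0$ and $u\in\cU[a,T]$. Take independent symmetric $\cF_a$-measurable signs $\e_i$. Then $\cX_0(\e_iu)=\e_i\cX_0u$ and $J_0^0(\e_iu)=J_0^0(u)$.

For each square integrable $\xi$, the sequence $\e_i\xi$ tends weakly to zero. Since $\cM_1(s)$ is compact, $\cM_1(s)(\e_i\xi)\to0$ in norm. The difference $\cX(\e_iu)-\e_i\cX_0u$ solves \eqref{state} with zero initial state, zero control, and free terms
$$\cA_1(\e_i\cX_0u)+\cB_1(\e_iu),\qquad\cC_1(\e_i\cX_0u)+\cD_1(\e_iu).$$
By dominated convergence and \eqref{est}, this difference tends to zero, and $J^0(\e_iu)\to J^0_0(u)$. Thus $J_0^0(u)\ge\delta\|u\|^2$. By density this holds for all $u\in\cU$.

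\emph{Step 2: The matrix Riccati equation.} We use the following result of Sun, Xiong and Yong \cite[Section 6]{SXY}. For a uniformly convex problem with bounded random matrix coefficients, the equation
\begin{gather*}
dP_0=-\big[P_0A+A^\top P_0+C^\top P_0C+\Lambda C+C^\top\Lambda+Q-\Theta_0^\top N_0\Theta_0\big]ds+\Lambda\,dW,\qquad P_0(T)=G,\\
N_0=R+D^\top P_0D,\qquad\Theta_0=-N_0^{-1}(B^\top P_0+D^\top P_0C+D^\top\Lambda+S),
\end{gather*}
has a symmetric adapted solution with $P_0$ bounded, $\Lambda$ square integrable and $N_0$ uniformly positive. The process $P_0$ is the value matrix, and the optimal pair starting from a bounded initial state satisfies $u=\Theta_0X$.

Choose $c_0$ with $P_0+c_0I\ge0$. In It\^o's formula for $|P_0+c_0I|^2$ (Frobenius norm), the quadratic term of the equation contributes a nonnegative amount. So the drift is at least $\frac12|\Lambda|^2-c$. It follows that $\E[\int_\tau^T|\Lambda|^2ds\,|\,\cF_\tau]\le c$ for all stopping times $\tau$. Let $X$ be adapted and c\`adl\`ag. Bounding $|X(s)|^2$ by its running maximum, and using Fubini's theorem and optional projection, we obtain the usual Carleson-type inequality
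\begin{equation}\label{Carleson}
\|\Xi X\|^2\le c\,\E\sup_s|X(s)|^2\qquad\text{whenever }|\Xi|\le c(1+|\Lambda|).
\end{equation}
This applies to $\Xi=\Theta_0$. In particular, by density, $u=\Theta_0X$ holds for all optimal pairs of the matrix problem.

For $X=\cX_0u+\cY(\beta,\varsigma)$, It\^o's formula for $X^\top P_0X$ gives
\begin{equation}\label{Ito}
\begin{aligned}
&(GX(T),X(T))+\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\\
&\quad=\langle N_0(u-\Theta_0X),u-\Theta_0X\rangle+2\langle P_0X,\beta\rangle+2\langle(\Lambda+P_0C)X+P_0Du,\varsigma\rangle+\langle P_0\varsigma,\varsigma\rangle.
\end{aligned}
\end{equation}
The stochastic integral has mean zero by \eqref{Carleson} and the Burkholder--Davis--Gundy inequality.

\emph{Step 3: The operator $\cV=I-\Theta_0\cX$ is causally invertible.} Consider first $\cV_0=I-\Theta_0\cX_0$. It is bounded and causal by \eqref{Carleson}. It is bounded below, since \eqref{Ito} gives $J_0^0(u)=\langle N_0\cV_0u,\cV_0u\rangle$. To see that it is causally invertible, it suffices to show that $\cV_0\,\cU[t,T]$ is dense in $\cU[t,T]$ for each $t$.

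Let $v\in\cU[t,T]$ be bounded, and divide $[t,T)$ into cells $I_j$ of equal length $h$. Let $u_j$ vanish before $I_j$, equal $v$ on $I_j$, and be optimal for the matrix problem afterwards. Then $\cV_0u_j=\one_{I_j}\big(v-\Theta_0\cX_0(\one_{I_j}v)\big)$. By \eqref{Carleson} and the standard fourth moment estimate,
$$\Big\|\cV_0\sum_ju_j-v\Big\|^2\le c\Big(\sum_j\E\sup_{I_j}|\cX_0(\one_{I_j}v)|^4\Big)^{1/2}\le c\sqrt h.$$
So $\cV_0$ is causally invertible.

Next, $X=\cX u$ satisfies $X=\cX_0u+\cY(\beta,\varsigma)$ with
\begin{equation}\label{inputs}
\beta=\cA_1X+\cB_1u,\qquad\varsigma=\cC_1X+\cD_1u.
\end{equation}
Hence $\cV=\cV_0(I-\cT\cD_1)-K_1$, where
$$\cT\varsigma=\cV_0^{-1}\Theta_0\cY(0,\varsigma),\qquad K_1u=\Theta_0\cY(\cA_1\cX u+\cB_1u,\ \cC_1\cX u).$$
Both operators are causal. We have $\cT\varsigma=\Theta_0\big(\cX_0\cT\varsigma+\cY(0,\varsigma)\big)$, so $\cD_1\cT$ is compact by Lemma \ref{lem:ideal}(b). By Lemma \ref{lem:Volterra}, $I-\cD_1\cT$ is causally invertible. Then so is $I-\cT\cD_1$, whose inverse is $I+\cT(I-\cD_1\cT)^{-1}\cD_1$.

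The operator $K_1$ is compact. For the terms with $\cA_1$ and $\cC_1$, this is Lemma \ref{lem:ideal}(a). For the remaining term, note that $\|\Theta_0\cY(\beta,0)\|\le c\int_0^T\|\beta(s)\|_2\,ds$. The adjoint $\cZ$ of $\beta\mapsto\Theta_0\cY(\beta,0)$ therefore satisfies the hypothesis of Lemma \ref{lem:ideal}, and $\cB_1^*\cZ$ is compact. Another application of Lemma \ref{lem:Volterra} shows that $\cV$ is causally invertible.

\emph{Step 4: Factorization of $\Phi$.} Let $X=\cX u$. Insert \eqref{inputs} in \eqref{Ito} and add the cost terms containing $\cG_1,\cQ_1,\cS_1,\cR_1$. By Lemma \ref{lem:ideal} and \eqref{Carleson}, the maps sending $u$ to
$$\cG_1X(T),\quad\cA_1X,\quad\cC_1X,\quad\cQ_1X,\quad\cS_1X,\quad\cB_1^*P_0X,\quad\cD_1^*(\Lambda+P_0C)X$$
belong to $\fJ$. The terms that contain none of these give
$$\Phi-\cV^*N_0\cV-\cN_1\in\fJ,\qquad\cN_1=\cR_1+(D^\top+\cD_1^*)P_0\cD_1+\cD_1^*P_0D.$$
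By Lemma \ref{lem:ideal}(b), $\cN_1(I-\cV)=\cN_1\Theta_0\cX\in\fJ$. Since $\cN_1$ is self-adjoint, $\cN_1-\cV^*\cN_1\cV\in\fJ$. Now $N_0+\cN_1=\cN$, so Step 3 gives
$$\Phi=\cV^*(\cN+K)\cV,$$
with $K\in\fJ$ self-adjoint and $\cN+K$ uniformly positive. By Lemma \ref{lem:factor}, $\cN$ is uniformly positive and
\begin{equation}\label{factor}
\Phi=\cW^*\cN\cW,\qquad\cW=(I+L)\cV,
\end{equation}
where $L$ is compact and causal. By Lemma \ref{lem:Volterra}, $(I+L)^{-1}=I+L'$ with $L'$ compact and causal.

By \eqref{factor}, $\cW^{-1}\one_{[s,T]}\cW$ is a $\Phi$-self-adjoint idempotent with range $\cU[s,T]$. It therefore equals $\Pi_s$, and
\begin{equation}\label{intertwine}
\cV\Pi_s=(I+L')\one_{[s,T]}\cW.
\end{equation}

\emph{Step 5: The feedback law.} Define
$$F(s,\xi)=\Theta_0(s)\xi+\lim_{h\downarrow0}\frac1h\int_s^{s+h}\big(\bar u^{s,\xi}-\Theta_0\bar X^{s,\xi}\big)(r)\,dr$$
for those $\xi\in H_s$ for which $\Theta_0(s)\xi\in U_s$ and the limit exists in $L^2(\Omega)$. The limit is $\cF_s$-measurable because $\mathbb F$ is right continuous. The map $F(s,\cdot)$ is affine.

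Let $u\in\cU[t,T]$ be any control, with state $X$ starting from $(t,x)$. Put $w=u-\bar u^{t,x}$ and $v=\cW w$. By \eqref{loss}, \eqref{intertwine} and causality, on $[s,s+h]$ we have
$$(u-\Theta_0X)-\big(\bar u^{s,X(s)}-\Theta_0\bar X^{s,X(s)}\big)=\cV\Pi_sw=v+L'\one_{[s,s+h]}v.$$
Let $s$ be a mean-square Lebesgue point of $v$ and of $u-\Theta_0X$. Since $\|L'\one_{[s,s+h]}\|\to0$, the last term has norm $o(\sqrt h)$, so its average over $[s,s+h]$ tends to zero. Averaging the identity shows that, for a.e.\ $s$, the state $X(s)$ lies in the domain of $F(s,\cdot)$ and $F(s,X(s))=u(s)-v(s)$. That is,
$$u-F(\cdot,X(\cdot))=\cW(u-\bar u^{t,x})\qquad\text{for every }u\in\cU[t,T].$$
Since $\cW$ is a bijection of $\cU[t,T]$, each $v$ gives exactly one outcome. Finally, $J(t,x;u)-V(t,x)=J^0(w)=\langle\cN v,v\rangle$ by \eqref{factor}, which is \eqref{squares}.
\end{proof}

We apply the theorem to Problem (MF-LQ) of \cite[Section 4]{WYY}. In that model each $\cM_1(s)$ is an integral operator on $\Omega$, built from sequences of random matrices. In particular,
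\begin{align*}
\cD_1\eta&=\sum_k\bar D_k\E[\widetilde D_k\eta],\\
\cR_1\eta&=\sum_k\big(\widetilde R_k^\top\E[\bar R_k\eta]+\bar R_k^\top\E[\widetilde R_k\eta]\big)+\sum_{i,j}\widetilde R_i^\top\E[\widehat R_{ij}]\,\E[\widetilde R_j\eta].
\end{align*}
Put
$$\varphi(s)^2=\sum_k\big(|\bar D_k(s)|^2+|\widetilde D_k(s)|^2+|\bar R_k(s)|^2+|\widetilde R_k(s)|^2\big).$$
Hypotheses (H4)--(H5) of \cite{WYY} require only second moments of these factors. By the Cauchy--Schwarz inequality they imply (H1)--(H2) and the following two properties, which are all that we use.
\begin{itemize}
\item The functions $\|\cM_0(\cdot)\|$ and $\|\cM_1(\cdot)\|_\HS$ have the time integrability required of $\|\cM(\cdot)\|$. For $\cG$, both norms are finite.
\item The kernels of $\cD_1(s)$ and $\cR_1(s)$ are bounded by $c\,\varphi(s,\omega)\varphi(s,\omega')$.
\end{itemize}

\begin{corollary}\label{cor:MF}
Consider Problem {\rm(MF-LQ)} under {\rm(H4)--(H5)} of \cite{WYY} and {\rm(UC)}. Suppose that
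$$\esssup_{s}\E\big[\varphi(s)^2\log^{\alpha}(e+\varphi(s))\big]<\infty\qquad\text{for some }\alpha>2.$$
This holds, in particular, if $\esssup_s\E\varphi(s)^p<\infty$ for some $p>2$. Then the conclusions of Theorem \ref{thm:MF} hold.
\end{corollary}

\begin{proof}
We check (M). For coefficients other than $\cD$ and $\cR$, take $\cM''=0$. For $\cD$ and $\cR$, obtain $\cM'$ by restricting the kernel to the set where $\varphi(s,\omega)^2\le\lambda$ and $\varphi(s,\omega')^2\le\lambda$. This kernel is bounded by $c\lambda$, and
$$\|\cM''(s)\|_\HS^2\le c\,\E[\varphi(s)^2]\,\E\big[\varphi(s)^2\one_{\{\varphi(s)^2>\lambda\}}\big]\le c(\log\lambda)^{-\alpha}.$$
So (M) holds with $\gamma=\alpha/2$.
\end{proof}

\subsection{A mean-field problem without optimal feedback}

We now show that second moments are not enough.

\begin{theorem}\label{thm:counter}
Let $n=m=1$ and $T=2$. There are a progressively measurable process $\bar D$ with $\E\bar D(s)^2=1$ for all $s\in[0,2)$, and an $\cF_2$-measurable random variable $G$ with values in $\{0,2\}$, such that the problem
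\begin{equation}\label{example}
dX(s)=\bar D(s)\,\E[u(s)]\,dW(s),\qquad J(t,x;u)=\E\Big[GX(2)^2+\int_t^2u(s)^2ds\Big]
\end{equation}
has no optimal feedback law. Moreover, for some initial pair $(t,x)$, the function $s\mapsto V(s,x)$ is not absolutely continuous on $[t,2]$.
\end{theorem}

Problem \eqref{example} satisfies (H1)--(H5) of \cite{WYY}, so its optimality system is well-posed. The idea of the proof is that optimization on $[1,2]$ can produce, on $[0,1]$, any sufficiently small negative compact perturbation of the cost of deterministic controls.

\begin{proof}
Let $\fC\subset[0,1]$ be the middle-third Cantor set. Define the projections $\Pi^\Psi_s$ on the real space $L^2(0,1)$ as in Section 2.2. By Lemma \ref{lem:singular}, there is a compact operator $K$ on $L^2(0,1)$ with
$$0\le K\le\pi^{-2}I,\qquad\Pi^{I-K}(\fC)\ne0.$$
Write $K=\sum_{i\ge1}s_i\langle\cdot\,,e_i\rangle e_i$, with $\{e_i\}$ orthonormal and $s_i\downarrow0$. Define $\alpha_k\ge0$ by
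$$\alpha_0^2=1-\pi^2s_1,\qquad\alpha_k^2=\pi^2(s_k-s_{k+1})\quad(k\ge1).$$
Then $\sum_{k\ge0}\alpha_k^2=1$.

\emph{Step 1: The coefficients.} The variables $\zeta_i=\int_0^1e_i\,dW$ are independent and standard normal. Let $\mathscr O_k$ be the $\sigma$-field generated by $\sgn\zeta_1,\dots,\sgn\zeta_k$, with $\mathscr O_0$ trivial. It has $2^k$ atoms $O_{k,l}$, each of probability $2^{-k}$. Partition $[1,2)$ into intervals $I_{k,l}$ of positive length, where $k\ge0$ and $1\le l\le2^k$. Put $\bar D=1$ on $[0,1)$, and
$$\bar D(s)=2^{k/2}\one_{O_{k,l}},\qquad\psi(s)=\alpha_k|I_{k,l}|^{-1/2}\one_{O_{k,l}},\qquad s\in I_{k,l}.$$
Then $\E\bar D(s)^2=1$, and $\int_1^2\psi^2ds=1$ almost surely. Given $\cF_1$, the variable $\chi=\int_1^2\psi\,dW$ is therefore standard normal. Put
$$G=1+\sgn\chi.$$

\emph{Step 2: Optimization on $[1,2]$.} Let $\xi\in H_1$, $u\in\cU[1,2]$ and $y=\E u$. Then $X(2)=\xi+M$, where $M=\int_1^2\bar Dy\,dW$ and $\E M^2=\int_1^2y^2ds$. Given $\cF_1$, the pair $(M,\chi)$ is centered Gaussian. Hence
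$$\E[\sgn\chi\,|\,\cF_1]=\E[M^2\sgn\chi\,|\,\cF_1]=0,\qquad\E[M\sgn\chi\,|\,\cF_1]=\sqrt{2/\pi}\int_1^2\bar D\psi y\,ds.$$
Put $y_{k,l}=|I_{k,l}|^{-1/2}\int_{I_{k,l}}y\,ds$ and $\xi_{k,l}=2^{k/2}\E[\xi\one_{O_{k,l}}]$. We obtain
$$J(1,\xi;u)=\E\xi^2+\int_1^2\operatorname{Var}u(s)\,ds+2\int_1^2y^2ds+2\sqrt{2/\pi}\sum_{k,l}\alpha_k\xi_{k,l}\,y_{k,l}.$$
The numbers $y_{k,l}$ are the coefficients of $y$ in an orthonormal system, and $\sum_l\xi_{k,l}^2=\|\E[\xi|\mathscr O_k]\|_2^2$. Minimizing gives
\begin{equation}\label{V1}
V(1,\xi)=\E\xi^2-\frac1\pi\sum_{k\ge0}\alpha_k^2\,\|\E[\xi|\mathscr O_k]\|_2^2.
\end{equation}

\emph{Step 3: The reduced problem on $[0,1]$.} Start from $(0,0)$ with a control $u$ on $[0,1]$, and put $y=\E u$. Then $X(1)=\int_0^1y\,dW$, and
$$\E[X(1)|\mathscr O_k]=\sqrt{2/\pi}\sum_{i\le k}\langle y,e_i\rangle\sgn\zeta_i.$$
Since $\sum_{k\ge i}\alpha_k^2=\pi^2s_i$ for $i\ge1$, formula \eqref{V1} yields
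\begin{equation}\label{reduced}
\E\int_0^1u^2ds+V(1,X(1))=\int_0^1\operatorname{Var}u(s)\,ds+2\langle(I-K)y,y\rangle.
\end{equation}
Choose $y\ne0$ with $\Pi^{I-K}(\fC)y=y$. Let $w$ equal $y$ on $[0,1]$ and be optimal afterwards. By \eqref{loss}, $\nu_w([1,2])=0$. For $s\le1$, by \eqref{reduced},
$$\nu_w([s,2])=J^0(w)-\min\{J^0(u):u=w\text{ on }[0,s]\}=2\big\langle(I-K)\Pi_s^{I-K}y,y\big\rangle.$$
Thus $\nu_w$ is a nonzero measure carried by the null set $\fC$. Condition (iv) of Theorem \ref{thm:criterion} fails, and hence so do (i) and (iii). Uncontrolled trajectories of \eqref{example} are constant in time, so the failure of (iii) is the last assertion.
\end{proof}

\begin{remark}
The non-optimal outcome constructed in the proof of Theorem \ref{thm:criterion} agrees with an optimal pair on each interval complementary to a closed null set. So the same argument excludes optimal strategies given by bounded time-local operators on process spaces, as in \cite{WY}. Theorem \ref{thm:approx} still applies to \eqref{example}. In that theorem, therefore, the sequence cannot in general be replaced by one optimal law, even an unbounded or nonlinear one.
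\end{remark}

\section{Conclusion}

For uniformly convex LQ problems with operator coefficients, the open-loop solution can always be approached by closed-loop strategies. An optimal feedback law exists exactly when the quadratic term in \eqref{Riccati} is absolutely continuous. In the mean-field model, bounded moments of order $p>2$ for the factors of $\cD$ and $\cR$ guarantee this, and moments of order $2$ do not. We have not determined the best logarithmic exponents in (M) and Corollary \ref{cor:MF}, and Theorem \ref{thm:approx} gives no rate of convergence.

\section{Appendix}

We prove the three operator lemmas used in Section 4. The first two belong to the theory in \cite{GK}, and proofs are included for completeness.

\begin{lemma}\label{lem:Volterra}
Let $L$ be a compact operator on $L^2_{\mathbb F}(0,T;\R^d)$. Then $\|L\one_{[a,a']}\|\to0$ uniformly as $a'-a\to0$. If $L$ is also causal, then $I+L$ is causally invertible and $(I+L)^{-1}-I$ is compact.
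\end{lemma}

\begin{proof}
The projections $\one_{[a,a']}$ tend to zero uniformly on compact sets. Applying this to the image of the unit ball under $L^*$ proves the first claim. Now let $L$ be causal. For a fine partition, $I+L$ is block lower triangular with invertible diagonal blocks. So it has a block lower triangular inverse. Any time $t$ can be included in the partition, so the inverse is causal. Finally, $(I+L)^{-1}-I=-L(I+L)^{-1}$.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $\cN$ be a bounded self-adjoint operator on $\cU$ commuting with all $\one_{[a,a']}$. Let $K\in\fJ$ be self-adjoint, with $\gamma>1$, and suppose that $\Psi=\cN+K\ge\delta I$. Then $\cN\ge\delta I$, and $\Psi=(I+L)^*\cN(I+L)$ for a compact causal operator $L$.
\end{lemma}

\begin{proof}
For $v$ supported in $[a,a']$ we have $\langle\cN v,v\rangle\ge(\delta-\|K\one_{[a,a']}\|)\|v\|^2$. Summing over finer and finer partitions gives $\cN\ge\delta I$.

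In this proof, $\Pi$ and $\nu_w$ refer to $\Psi$. For a partition $\mathsf p$ with cells $I_j=[t_j,t_{j+1})$ and a compact operator $K'$, put
$$\Delta_{\mathsf p}(K')=\sum_j\one_{I_j}K'\,\Pi([0,t_j]).$$
This operator is compact and causal. We claim that, uniformly in $\mathsf p$,
\begin{equation}\label{RM}
\|\Delta_{\mathsf p}(K')\|\le c\,l\,\|K'\|\qquad\text{if }\operatorname{rank}K'\le2^l,\ l\ge1.
\end{equation}
Let $\|K'\|=1$, and give the domain of $K'$ the inner product $\langle\Psi\cdot\,,\cdot\rangle$. Then $\mu(E)=\|K'\Pi(E)\|_\HS^2$ is an atomless measure of mass at most $c2^l$. Divide $[0,T)$ into $2^l$ consecutive intervals $E_i=[a_i,a_{i+1})$ with $\mu(E_i)\le c$. Let $E_i'$ be the union of the cells $I_j$ with $t_j\in E_i$. Then
$$\Delta_{\mathsf p}(K')=\sum_{i>i'}\one_{E_i'}K'\Pi(E_{i'})+\sum_i\sum_{t_j\in E_i}\one_{I_j}K'\Pi(E_i)\Pi([a_i,t_j]).$$
The first sum is the strictly lower triangular part of a $2^l\times2^l$ block matrix of $K'$. The Rademacher--Menshov bisection writes it as a sum of $l$ operators, each of which is a direct sum of submatrices. So its norm is at most $cl$. The second sum, applied to $w$, has squared norm at most
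$$\sum_i\sum_j\|\one_{I_j}K'\Pi(E_i)\|_\HS^2\,\nu_w(E_i)=\sum_i\mu(E_i)\nu_w(E_i)\le c\|w\|^2.$$
This proves \eqref{RM}.

If $K'w=\langle\Psi w,v_1\rangle v_2$, then $\Delta_{\mathsf p}(K')w=\langle\Psi w,\Pi([0,t_j])v_1\rangle v_2$ on $I_j$. The function $s\mapsto\Pi([0,s])v_1$ is uniformly continuous. So $\Delta_{\mathsf p}(K')$ converges in norm as the mesh tends to zero, and the same holds for every $K'$ of finite rank.

Grouping the terms of the singular value expansion, write $K=\sum_{i\ge0}K_i$ with $\operatorname{rank}K_i\le2^{2^i}$ and $\|K_i\|\le c2^{-\gamma i}$. By \eqref{RM}, $\|\Delta_{\mathsf p}(K_i)\|\le c2^{(1-\gamma)i}$, which is summable. Hence $\Delta_{\mathsf p}(K)$ converges in norm. Write the limit as $\cN L$, so that $L$ is compact and causal.

By orthogonality, $\one_{I_j}\Psi\,\Pi([0,t_j])=0$. Therefore $\Delta_{\mathsf p}(K)=\cN\big(\sum_j\one_{I_j}\Pi_{t_j}-I\big)$, and
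$$I+L=\lim\sum_j\one_{I_j}\Pi_{t_j}.$$
Using partitions that contain $s$, we get $(I+L)\Pi_s=\one_{[s,T]}(I+L)$. Since $\Psi\Pi_s$ is self-adjoint, the operator
$$\big((I+L)^{-1}\big)^*\Psi(I+L)^{-1}-\cN$$
commutes with every $\one_{[s,T]}$. It is also compact. By the first part of Lemma \ref{lem:Volterra}, it is zero.
\end{proof}

For the last lemma we use the following case of Davidson's Similarity Theorem \cite{Dav1}, \cite[Chapter 13]{Dav2}, which extends work of Larson \cite{Larson}.

\smallskip
\emph{Let $\{\mathscr N_s\}$ and $\{\mathscr N_s'\}$, $0\le s\le1$, be continuous, strictly decreasing chains of closed subspaces of two separable complex Hilbert spaces, each running from the whole space to $\{0\}$. For every $\e>0$ there is an invertible operator $\mathsf S$, differing from a unitary operator by a compact operator of norm less than $\e$, such that $\mathsf S\mathscr N_s=\mathscr N_s'$ for all $s$.}

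\begin{lemma}\label{lem:singular}
On the real space $L^2(0,1)$ there are compact operators $K\ge0$ of arbitrarily small norm with $\Pi^{I-K}(\fC)\ne0$.
\end{lemma}

\begin{proof}
Call the components of $[0,1]\setminus\fC$ \emph{gaps}. For any positive invertible $\Psi$,
\begin{equation}\label{gaps}
\Pi^\Psi(\fC)=I-\sum_{\text{gaps }(a,a')}\big(\Pi^\Psi_a-\Pi^\Psi_{a'}\big).
\end{equation}

\emph{Step 1: A complex example.} Let $\mu$ be the Cantor measure. Apply the Similarity Theorem to $L^2([0,1],ds;\mathbb C)$ and $L^2([0,1],ds+\mu;\mathbb C)$, with the chains of functions supported in $[s,1]$. Put $\Psi_1=\mathsf S^*\mathsf S$. Then $\Psi_1-I$ is compact, and we can make its norm smaller than any given $\e\in(0,\frac12)$. The operator $\mathsf S\Pi_s^{\Psi_1}\mathsf S^{-1}$ is multiplication by $\one_{[s,1]}$. So $\mathsf S\Pi^{\Psi_1}(\fC)\mathsf S^{-1}$ is multiplication by $\one_\fC$, which is not zero because $\mu(\fC)=1$.

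\emph{Step 2: A real example.} Regard $L^2(0,1;\mathbb C)$ as a real Hilbert space, with the real part of the inner product. This does not change the projections. Since $\fC$ is Lebesgue null, there is an orthogonal map $O$ from $L^2(0,1;\R)$ onto this space which sends $L^2(a,a';\R)$ onto $L^2(a,a';\mathbb C)$ for every gap. For $s\in\fC$, it sends $L^2(s,1;\R)$ onto $L^2(s,1;\mathbb C)$. Put $\Psi_2=O^*\Psi_1O=I+K_0$. Then $K_0$ is compact and self-adjoint, $\|K_0\|\le\e$, and $\Pi^{\Psi_2}(\fC)\ne0$ by \eqref{gaps}.

\emph{Step 3: Adjusting the sign.} Let
$$L_\lambda y(s)=\int_0^s\lambda e^{-\lambda(s-r)}y(r)\,dr,\qquad T_\lambda=\tfrac12(L_\lambda+L_\lambda^*).$$
The operator $L_\lambda$ is a compact causal contraction. The operator $T_\lambda$ has kernel $\frac\lambda2e^{-\lambda|s-r|}$. So $0\le T_\lambda\le I$, and $T_\lambda\to I$ strongly as $\lambda\to\infty$. By compactness, we can choose $\lambda_i$ successively so that
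$$K_{i+1}=K_i-T_{\lambda_i}K_iT_{\lambda_i}\qquad\text{satisfies}\qquad\|K_{i+1}\|\le2^{-i-1}\e.$$
Put $L=\sum_{i\ge0}2^{-i-1}\e L_{\lambda_i}$. Then $L$ is compact and causal, $\|L\|\le\e$, and
$$K_0=\sum_{i\ge0}T_{\lambda_i}K_iT_{\lambda_i}\le\sum_{i\ge0}2^{-i}\e\,T_{\lambda_i}=L+L^*.$$
Hence $\Psi_2\le(I+L)^*(I+L)$. Define $K$ by
$$I-K=\big((I+L)^{-1}\big)^*\Psi_2(I+L)^{-1}.$$
Then $K$ is compact, $K\ge0$ and $\|K\|=O(\e)$. By the Neumann series, $I+L$ is causally invertible. Therefore
$$\Pi^{I-K}(\fC)=(I+L)\Pi^{\Psi_2}(\fC)(I+L)^{-1}\ne0.\qedhere$$
\end{proof}

\end{document}
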